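# The "Wisdom of the Crowd" under an Arbitrary Prior: Tight Bounds for Agents Who Know Only Their Block

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the blocks model of Kremer, Mansour, and Perry, in which a planner advises a sequence of agents who know only the block of positions in which they arrive. There are $K$ actions with random rewards in $[0,1]$, and the common prior is unrestricted. We construct a disclosure policy that does not depend on the prior. For every prior it has an exact Bayes–Nash equilibrium in which each agent's expected loss relative to the best action is $O(\min\{1,\sqrt{K/L}\})$, where $L$ is the length of the longest block up to and including his own. In the worst case over priors this is optimal up to an absolute constant, even for a planner who knows the prior. When all $T\ge K$ agents form one block, the total loss is $O(\sqrt{KT})$. With three or more correlated actions and $T$ large, the shortfall from the first best can be of this same order, although the agents know nothing about their location.

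## 1 Introduction

A navigation service learns about a road only when it persuades somebody to drive on it, and a review site learns about a hotel only when somebody stays there. A user is easier to persuade if he cannot tell whether he is among the first to receive a piece of advice or among the many who receive it after it has been checked. Users typically know roughly when they arrive, but not their exact place in line. In this paper we ask how much this ignorance is worth to a planner who has nothing else to rely on.

Kremer, Mansour, and Perry (2014, henceforth KMP) introduced a model suited to the question. The line is divided into blocks, and each agent knows only his block. For two independent actions with deterministic rewards, they find the optimal policy and show that merging blocks raises welfare. They also observe that a single block delivers the first best, since the planner then serves the average agent. For random rewards they return to known locations and obtain an average loss of $C\,T^{-1/3}\ln T$. That bound needs an assumption on the prior to get exploration started, and $C$ depends on the prior. Later work has improved the rate but has kept restrictions of both kinds.

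We show that long blocks make both restrictions unnecessary, and we determine how long the blocks must be. The model, presented in Section 2, has $K$ actions with random rewards in $[0,1]$ and an arbitrary common prior. Actions may be correlated, and some of them may be impossible to recommend. For block $j$, let $\bar L_j$ be the greatest length among the first $j$ blocks, and put

$$\rho_j=\min\Big\{1,\sqrt{K/\bar L_j}\Big\}.$$

In Section 3 we construct one policy that has, for every prior, an exact equilibrium in which the agents of each block $j$ lose at most $160\rho_j$ each in expectation. In Section 4 we give, for each $j$, a prior under which the average loss in each of the first $j$ blocks is at least $\rho_j/50$, in every equilibrium of every policy. What an agent can be guaranteed thus depends on the longest block so far, and the number of his predecessors adds nothing. With $k$ equal blocks of length at least $K$, the worst-case total loss is of order $\sqrt{kKT}$. Blocks that double in length already allow $O(\sqrt{KT})$, which is the worst-case order for a planner who can dictate actions.

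The policy does not tell agents what to do. It sends them abstract labels and treats the labels as the arms of a bandit problem, while the meaning of each label is settled in equilibrium. The main step is to design a bandit algorithm with optimal loss whose expected numbers of pulls are *exactly the gradient* of a function of the mean rewards. This function is a potential for the agents' game. Its maximizer is an equilibrium, and a good one, because the potential closely tracks the reward of the best label.

In Section 5 we return to the observation that one block delivers the first best. It remains true for two actions, and for any number of independent actions. It fails for three correlated actions, where there are priors under which a dictator learns the best action from a single agent while in equilibrium nobody explores. For $K\geq3$ and large $T$, the worst-case shortfall from the first best is of order $\sqrt{KT}$.

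Section 6 shows that with deterministic rewards the tight rate is $\rho_j^2$. We conclude in Section 7 with the limits of the results.

### 1.1 Related Literature

Most of the work that follows KMP assumes that agents know their location. Mansour, Slivkins, and Syrgkanis (2020) obtain a total loss of order $\sqrt T$ times a prior-dependent factor, under conditions on the prior. Sellke and Slivkins (2023) reduce this to $O(\sqrt{KT})$ plus a prior-dependent term, for independent priors that satisfy a non-dominance condition. Mansour, Slivkins, Syrgkanis, and Wu (2022) allow correlation, and compete with the actions that can be explored. These guarantees carry over to the blocks model, but so does their dependence on the prior. Our benchmark is the best of all actions and our constants are absolute.

The closest paper to ours is Ramalingam, Bastani, and Roth (2026). They show that when agents are sufficiently unsure of their arrival time, following a low-regret algorithm is an *approximate* equilibrium. They assume that each action is best by a margin $\Delta$ with probability at least $\alpha$, and the approximation error depends on $\alpha$ and $\Delta$. Their model allows drifting rewards, conflicting priors, and general beliefs about arrival, which ours does not. In the blocks model with a common prior, we remove both the approximation and the assumption.

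Bahar, Ben-Porat, Leyton-Brown, and Tennenholtz (2025) note that in a model with deterministic rewards, uniform beliefs about arrival make exploration incentive compatible once there are enough agents. Messages other than recommendations are used by Immorlica, Mao, Slivkins, and Wu (2020) and by Chakarov, Cohen, and Srebro (2026), under different models of behavior.

Several of our tools are borrowed. Obtaining an equilibrium by maximizing a potential follows Monderer and Shapley (1996). Reading a first-order condition as the best response of a player who does not know where he is recalls Piccione and Rubinstein (1997). The link between incentives and gradient allocation rules is due to Rochet (1987). Babaioff, Kleinberg, and Slivkins (2015) use monotonicity of bandit algorithms to build truthful mechanisms, and Dughmi, Hartline, Kleinberg, and Niazadeh (2021) obtain exact incentives from samples. In our problem each sample is itself part of the allocation. Our index is a variant of that of Audibert and Bubeck (2009), with a running minimum as in Weber (1992). The lower bound uses an information inequality in the form given by Garivier, Ménard, and Stoltz (2019).

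## 2 Model

There is a set of actions $A=\{1,\dots,K\}$, where $K\ge2$. A *state* is a list $(D_1,\dots,D_K)$ of distributions on $[0,1]$. It is drawn once from a prior $\pi$, which is common knowledge among the agents. Given the state, each use of action $a$ yields an independent reward drawn from $D_a$. We write $\theta_a$ for the mean of $D_a$, and $\theta^*=\max_a\theta_a$. The prior is *independent* if $D_1,\dots,D_K$ are independent.

There are $T$ agents, each of whom acts once. The positions $1,\dots,T$ are divided into $k$ consecutive blocks of commonly known lengths $L_1,\dots,L_k$. The members of each block arrive in uniformly random order, independently of the state. We put

$$\bar L_j=\max_{i\le j}L_i,\qquad \rho_j=\min\Big\{1,\sqrt{K/\bar L_j}\Big\}.$$

The planner commits to a *policy*, which selects a message for the agent in position $t$, possibly at random, as a function of past messages, actions, and rewards. The agent knows only his block and his message. His *strategy* maps messages to lotteries over $A$, and he maximizes his own expected reward.

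**Definition 1** *An equilibrium of a policy is a profile of strategies in which no agent can increase his expected reward by changing his strategy.*

A planner who knows the prior can turn any equilibrium in which the members of each block use a common strategy into an incentive-compatible recommendation policy in the sense of KMP. He carries out the agent's lottery himself and recommends its outcome.

Let $a^t$ be the action taken in position $t$. The *loss* of block $j$ is

$$\ell_j=\frac1{L_j}\sum_{t\in\text{block }j}E[\theta^*-\theta_{a^t}],$$

and the *total loss* is $\sum_jL_j\ell_j$. When the members of the block use a common strategy, $\ell_j$ is the expected loss of each of them.

An *algorithm* is any randomized rule that chooses actions directly, as a function of past actions and rewards. A policy together with a profile of strategies defines an algorithm. The *first best* is the highest expected total reward of any algorithm.

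## 3 The Mechanism

We begin with an example that shows what can go wrong, and how labels help when rewards are deterministic. Section 3.2 defines the policy for random rewards. In Section 3.3 we show that the expected numbers of messages form a gradient (Lemma 2), which yields an equilibrium (Lemma 3). In Section 3.4 we bound the loss in this equilibrium.

### 3.1 Example

Let there be one block of $100$ agents and three actions with deterministic rewards. Action 1 pays $1/2$. Action 2 pays $1$ with probability $1/200$ and $0$ otherwise. Action 3 pays $0.49$ when action 2 pays $1$, and $0.48$ otherwise.

A dictator can send the first agent to action 3. This costs at most $0.02$, reveals the state, and gains $99/400$ in expectation. But no agent will ever take action 3, because action 1 is better in every state. Trying action 2 directly gains at most $\frac1{200}\cdot50$ and loses at least $\frac{199}{200}\cdot\frac12$, so it pushes the average reward below the $1/2$ that each agent can secure alone. Hence in equilibrium everybody takes action 1. The planner cares about the information that an action produces, and an agent does not, even if he has no idea where he stands in line.

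Still, with deterministic rewards the damage is limited. Consider one block of length $L>K$ and any prior. The planner sends the labels $1,\dots,K$ to the first $K$ agents. To all the others he sends the label $s^*$ whose recipient earned the most. If agents translate labels into actions by a map $\sigma$, the expected total reward is

$$W(\sigma)=\sum_sE[\theta_{\sigma(s)}]+(L-K)\,E\big[\max_s\theta_{\sigma(s)}\big].$$

Let $\sigma$ maximize $W$, and let $\sigma'$ differ from it only in that $\sigma'(s)=a$. Since $\max_{s'}\theta_{\sigma'(s')}\ge\theta_{\sigma'(s^*)}$,

$$0\ \ge\ W(\sigma')-W(\sigma)\ \ge\ E\Big[\big(1+(L-K)\mathbf 1\{s^*=s\}\big)\big(\theta_a-\theta_{\sigma(s)}\big)\Big].$$

The last term is $L$ times an agent's gain from answering label $s$ with action $a$. So $\sigma$ is an equilibrium. Comparing it with the identity map gives

$$W(\sigma)\ge(L-K)E[\theta^*].\tag{1}$$

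With random rewards this argument breaks down. The action attached to a label affects how fast the planner learns, so welfare need not be a potential. We therefore build a policy that has a different potential.

### 3.2 The Policy

Call block $j$ *active* if $L_j\ge4K$ and $L_j>L_i$ for all $i<j$. In an active block the planner disregards everything that happened in earlier blocks. There are $K$ *labels*, and for each label $s$ there are two messages, "test $s$" and "summary $s$." For an active block of length $L$, set

$$m=\Big\lfloor\frac L{4K}\Big\rfloor,\qquad H=Km,\qquad \varepsilon=\frac4{\sqrt m},\qquad \beta_r=\varepsilon\Big(\frac mr\Big)^{3/4},\qquad \kappa=\frac e{e-1}.$$

The planner deliberately adds noise to what he sees. When a recipient of "test $s$" earns reward $R$, the planner draws a bit $B$ that equals one with probability $R$. He also draws an independent $\xi$ with density $\varphi(x)=\frac12e^{-|x|}$. He records a *score* and a *weight*,

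$$X=B+\xi,\qquad V=\kappa\int_0^1\frac{\varphi(X-u)}{\varphi(\xi)}\,du .$$

Let $(X_{s,i},V_{s,i})$ be the record of the $i$-th test of label $s$. After $r$ tests, the *index* of the label is

$$M_s(r)=\min_{1\le q\le r}U_s(q),\qquad\text{where}\quad U_s(q)=\frac1q\sum_{i=1}^qX_{s,i}+\beta_q .$$

Let $q_s(r)$ be the minimizing $q$. Ties have probability zero and are broken arbitrarily.

**Definition 2** *In an active block, the gradient policy proceeds in four stages.*

1. *Each label is tested once.*
2. *Each of the next $H$ agents receives "test $s$" for the label $s$ whose current index is highest. Let $n_s$ be the number of tests of label $s$ in this stage.*
3. *For each label the planner computes*
$$Z_s=\sum_{r=1}^{n_s}\frac1{q_s(r)}\sum_{i=1}^{q_s(r)}V_{s,i}$$
*and rounds it at random to an adjacent integer $\hat Z_s$ with mean $Z_s$. He sends "test $s$" to another $\hat Z_s-n_s$ agents and ignores their rewards.*
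4. *The planner draws a label $J$, choosing $s$ with probability $n_s/H$. All remaining agents of the block receive "summary $J$."*

*In an inactive block, every agent receives the summary of the latest active block, or an empty message if there has been none.*

The policy uses neither the prior nor the actions that agents take. Stage 3 teaches the planner nothing, and serves only to adjust the beliefs of an agent who receives a test. The following lemma gives the two properties of the weights that we need.

**Lemma 1** *We have $1\le V\le e$. Moreover, for every Lipschitz function $h$ and either value of $B$,*

$$E[V\,h'(X)\mid B]=\kappa\,E[h(1+\xi)-h(\xi)].$$

**Proof:** The integrand in the definition of $V$ is $\exp(|\xi|-|\xi+B-u|)$, which lies between $e^{-|B-u|}$ and $e^{|B-u|}$. For either value of $B$, the integral therefore lies in $[1-1/e,\ e-1]$. Multiplying by $\kappa$ gives the first claim.

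Given $B$, the score has density $\varphi(x-B)$, which cancels the denominator of $V$. Hence

$$E[Vh'(X)\mid B]=\kappa\int_0^1\!\!\int h'(x)\varphi(x-u)\,dx\,du=\kappa\,E\int_0^1h'(u+\xi)\,du,$$

and the second claim follows. □

It follows that $n_s\le\hat Z_s\le3n_s$. The first three stages thus use at most $K+3H\le4H\le L$ agents, and the policy is well defined.

### 3.3 Incentive-Compatibility Constraints

Fix an active block. Suppose that its members answer "test $s$" by taking action $a$ with probability $P_{sa}$, where $P$ is a stochastic matrix. Given the state, the bits of label $s$ are independent, with mean

$$\nu_s=(P\theta)_s=\sum_aP_{sa}\theta_a .$$

We may therefore imagine that an array of independent bits $B_{s,i}$ and noises $\xi_{s,i}$, for $s\le K$ and $i\le H$, is drawn in advance and revealed as the tests are made. The policy uses no entry with $i>H$. The distribution of the messages depends on the state and on $P$ only through $\nu\in[0,1]^K$, and we write $E_\nu$ for the corresponding expectation.

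For an array of scores $x\in\mathbb R^{K\times H}$, let $\psi(x)$ be the sum of the $H$ largest of the $KH$ numbers $M_s(r)$, where $s\le K$ and $r\le H$. The function $\psi$ is Lipschitz. Each sequence $M_s(1),M_s(2),\dots$ is nonincreasing, so stage 2 picks out exactly these $H$ numbers:

$$\psi(x)=\sum_s\sum_{r=1}^{n_s}M_s(r).\tag{2}$$

Writing $\mathbf X$ for the random array of scores, define

$$F(\nu)=E_\nu[\psi(\mathbf X)],\qquad \Psi(\nu)=\sum_s\nu_s+\kappa F(\nu).$$

Conditioning on the finitely many bits shows that $F$ and $\Psi$ are polynomials. Let $N_s=1+\hat Z_s$ be the total number of agents in the block who receive "test $s$."

**Lemma 2** *For every $\nu\in[0,1]^K$ and every label $s$,*

$$E_\nu[N_s]=\frac{\partial\Psi}{\partial\nu_s}(\nu).$$

**Proof:** The $KH$ numbers $U_s(q)$ are distinct affine functions of $x$. Since $\mathbf X$ has a density, their values at $\mathbf X$ are almost surely all different. Near such a point their order does not change, so neither do the counts $n_s$ and the minimizers $q_s(r)$. By (2), in this neighborhood $\psi=\sum_s\sum_{r\le n_s}U_s(q_s(r))$, and so

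$$\frac{\partial\psi}{\partial x_{s,i}}=\sum_{r=1}^{n_s}\frac{\mathbf 1\{i\le q_s(r)\}}{q_s(r)} .$$

Comparing with stage 3, almost surely

$$Z_s=\sum_{i=1}^HV_{s,i}\,\frac{\partial\psi}{\partial x_{s,i}}(\mathbf X).\tag{3}$$

Let $\mathbf X^{s,i,b}$ be the array obtained by setting $B_{s,i}=b$. Condition on $B_{s,i}$ and on all the other entries, and apply Lemma 1 to $\psi$ as a function of entry $(s,i)$. Then (3) gives

$$E_\nu[Z_s]=\kappa\sum_{i=1}^HE_\nu\big[\psi(\mathbf X^{s,i,1})-\psi(\mathbf X^{s,i,0})\big].$$

The sum equals $\partial F/\partial\nu_s$. Indeed, if each bit is given its own mean, the expectation of $\psi$ is affine in the mean of $B_{s,i}$, and its slope is the $i$-th term of the sum. The chain rule adds these slopes over $i$. (This is the Margulis–Russo formula.) Since $E_\nu[N_s]=1+E_\nu[Z_s]$, the lemma follows. □

The prior enters only now. Define the *potential* of the block by

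$$\Phi(P)=E_\pi[\Psi(P\theta)].$$

It is a polynomial in $P$, so it attains a maximum on the compact convex set of stochastic matrices.

**Lemma 3** *Let the agents of each active block answer tests according to a maximizer of that block's potential. Let every other message be answered by an action with the highest expected reward, given the message and the block. This profile is an equilibrium.*

**Proof:** No message depends on the answer to a summary or to an empty message. The joint distribution of the state and the messages is therefore fixed by the matrices $P$. So the answers to the other messages are well defined, and they are optimal by construction.

Consider a member of an active block of length $L$. His position is uniform in the block, and his message depends only on the play of his predecessors, so it is unaffected by his own strategy. If he answers tests according to a matrix $P'$, the tests contribute to his expected reward

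$$\frac1L\sum_{s,a}P'_{sa}\,E[N_s\theta_a],$$

where the expectation is computed under $P$. By Lemma 2,

$$E[N_s\theta_a]=E_\pi\Big[\theta_a\frac{\partial\Psi}{\partial\nu_s}(P\theta)\Big]=\frac{\partial\Phi}{\partial P_{sa}}(P).$$

His gain from replacing $P$ by $P'$ is thus $\frac1L\langle\nabla\Phi(P),P'-P\rangle$. This is at most zero, because $P$ maximizes $\Phi$ on the segment from $P$ to $P'$. □

### 3.4 The Loss in Equilibrium

It remains to show that a high potential implies high welfare. The next lemma says that $F/H$ cannot be much below the mean of the best label, nor much above the mean of the summary label.

**Lemma 4** *For every $\nu\in[0,1]^K$,*

$$\max_s\nu_s-2\varepsilon\ \le\ \frac{F(\nu)}H\ \le\ E_\nu[\nu_J]+7\varepsilon .$$

The calculation is in the appendix. The first inequality holds because the bonus $\beta_r$ is large enough to keep the index of the best label from falling far below its mean. The second holds because the bonuses and the sampling errors add up to only $O(\varepsilon H)$.

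**Lemma 5** *Consider an active block of length $L$ in the equilibrium of Lemma 3, and let $\nu=P\theta$. Then*

$$\delta:=E[\theta^*-\nu_J]\le105\sqrt{K/L},$$

*and the loss of the block is at most $160\sqrt{K/L}$.*

**Proof:** The potential of $P$ is at least that of the identity matrix. Since $0\le\sum_s\nu_s\le K$ and $\kappa\ge1$, this implies $E[F(P\theta)]\ge E[F(\theta)]-K$. Dividing by $H=Km$ and applying Lemma 4 to each side,

$$E[\nu_J]+7\varepsilon\ \ge\ E[\theta^*]-2\varepsilon-\frac1m .$$

Thus $\delta\le9\varepsilon+1/m\le37/\sqrt m$. The first claim follows from $m\ge L/(8K)$.

For the second, note that $\theta^*-\nu_s\ge0$ for every label and every state. Since $N_s\le1+3n_s$, the recipients of tests lose in total

$$E\sum_sN_s(\theta^*-\nu_s)\ \le\ K+3E\sum_sn_s(\theta^*-\nu_s)\ =\ K+3H\delta .$$

At most $L-H$ agents receive the summary. If they answered "summary $s$" with row $s$ of $P$, they would lose at most $(L-H)\delta$ in total, and their best responses do at least as well. Using $H\le L/4$, the loss of the block is at most

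$$\frac{K+(L+2H)\delta}L\le\frac KL+\frac32\delta\le160\sqrt{K/L}.\qquad\square$$

We can now state the main result.

**Theorem 6** *The gradient policy depends only on $K$ and the block lengths. For every prior it has an equilibrium, with a common strategy within each block, in which*

$$\ell_j\le160\,\rho_j\qquad\text{for all }j=1,\dots,k .$$

**Proof:** Take the equilibrium of Lemma 3. If $\bar L_j<4K$, then $\rho_j>1/2$ and there is nothing to prove. Otherwise, the first block of length $\bar L_j$ is active, and it is the latest active block among the first $j$. If it is block $j$ itself, Lemma 5 applies directly. If not, the agents of block $j$ receive its summary $J$. They could answer with row $J$ of that block's matrix, so their loss is at most $\delta\le105\rho_j$. □

## 4 The Lower Bound

The gradient policy appears wasteful. It gathers no information in a block that is not longer than all its predecessors, however many such blocks there are. We now show that in the worst case nothing better is possible. Each block must pay for its own exploration, and if the first cannot, then the second starts from the same ignorance.

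For integers $d,L\ge1$, put

$$p=\frac1{6d},\qquad\gamma=\frac14\min\Big\{1,\sqrt{d/L}\Big\}.$$

The prior $\pi(d,L)$ has $d+1$ actions, all with rewards in $\{0,1\}$. The *safe* action has mean $1/2$. Each of the $d$ *risky* actions is, independently, *good* with probability $p$ and *bad* otherwise. A good action has mean $\frac12+\gamma$ and a bad one has mean $\frac12-\gamma$. An agent who always takes the safe action loses

$$\gamma\big(1-(1-p)^d\big)\ \ge\ \gamma\big(1-e^{-1/6}\big)\ \ge\ \frac1{28}\min\Big\{1,\sqrt{d/L}\Big\}.\tag{4}$$

Let $\mathrm{kl}(x,y)$ be the Kullback–Leibler divergence between Bernoulli distributions with means $x$ and $y$. It is jointly convex, and comparison with the Hellinger distance gives $\mathrm{kl}(x,y)\ge(\sqrt x-\sqrt y)^2$.

We use the following inequality (Garivier, Ménard, and Stoltz 2019). Suppose that an algorithm runs for a fixed number of periods on two problems that differ only in action $a$, whose Bernoulli mean is $u$ in the first and $u'$ in the second. Let $E$ and $E'$ be the two expectations, and let $N$ be the number of uses of $a$. Then, for every $[0,1]$-valued function $Y$ of the history,

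$$\mathrm{kl}(E[Y],E'[Y])\le E[N]\,\mathrm{kl}(u,u').\tag{5}$$

**Lemma 7** *Under $\pi(d,L)$, consider an algorithm and an interval of at most $L$ periods, before which the algorithm almost surely takes only the safe action. Its expected average reward in the interval is at most $1/2$. Equality holds only if it almost surely takes the safe action throughout the interval.*

**Proof:** Fix a risky action and let $N$ be the number of its uses up to the end of the interval. Almost surely all of them fall in the interval, so $N\le L$. Let $x$ and $y$ be the expectations of $N/L$ given that the action is bad and good, respectively. Since $\gamma\le1/4$,

$$\mathrm{kl}\big(\tfrac12-\gamma,\tfrac12+\gamma\big)=2\gamma\ln\frac{1+2\gamma}{1-2\gamma}\le\frac{8\gamma^2}{1-2\gamma}\le16\gamma^2 .$$

Apply (5) with $Y=N/L$ for each configuration of the other actions, and average, using independence and the convexity of $\mathrm{kl}$. This gives

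$$(\sqrt y-\sqrt x)^2\le\mathrm{kl}(x,y)\le16\gamma^2Lx\le d\,x .$$

Hence $y\le(1+\sqrt d)^2x\le4d\,x$. The expected gain from this action, relative to the safe one, is

$$\gamma L\big(py-(1-p)x\big)\le\gamma Lx\Big(\frac46-\frac56\Big)=-\frac{\gamma Lx}6 .$$

Summing over the risky actions proves the first claim. Equality requires $x=0$, and therefore also $y=0$, for each of them. □

**Theorem 8** *For every $K\ge2$, every block structure, and every $j$, there is an independent prior with binary rewards under which every equilibrium of every policy satisfies*

$$\ell_i\ge\frac{\rho_j}{50}\qquad\text{for all }i\le j .$$

*The prior can be chosen so that each $\theta_a$ has a positive continuous density on $[0,1]$.*

**Proof:** First take $\pi=\pi(K-1,\bar L_j)$. Every agent can ignore his message and take the safe action, so in equilibrium the expected average reward of each block is at least $1/2$. By Lemma 7 and induction over the blocks, any algorithm with this property takes only the safe action in blocks $1,\dots,j$. By (4) and $K-1\ge K/2$, it has $\ell_i\ge\rho_j/40$ for all $i\le j$.

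For the last claim, let $\pi^n$ be independent priors over Bernoulli means that have positive continuous densities and converge weakly to $\pi$. Suppose that each $\pi^n$ admits a policy and an equilibrium with $\ell_i<\rho_j/50$ for some $i\le j$. Since rewards are binary, the resulting algorithms are lotteries over one finite set of deterministic algorithms. Pass to a subsequence along which $i$ is constant and the lotteries converge.

The expected reward of a deterministic algorithm in any period is a polynomial in $\theta$, and $\theta^*$ is continuous in $\theta$. Under $\pi^n$ each block earns on average at least the prior mean of the safe action, which tends to $1/2$. So under $\pi$ the limit algorithm earns at least $1/2$ on average in every block, and has $\ell_i\le\rho_j/50$. This contradicts the first paragraph. □

In particular, the bound survives the full-support assumption that KMP use to make exploration possible. Theorems 6 and 8 also give a quantitative form of their conclusion that coarser blocks are better. Let $\mathcal L$ be the supremum over priors of the infimum of the total loss over all policies and equilibria.

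**Corollary 9** *Let $\Lambda=\max_j\,(L_1+\dots+L_j)\rho_j$. Then*

$$\frac\Lambda{50}\ \le\ \mathcal L\ \le\ 160\sum_jL_j\rho_j\ \le\ 160(1+\ln T)\Lambda .$$

*Moreover:*

*(i) With any $k$ blocks, $\mathcal L\le160\sqrt{kKT}$. With $k$ equal blocks of length at least $K$, also $\mathcal L\ge\sqrt{kKT}/50$.*

*(ii) With blocks of lengths $1,2,4,\dots,2^{k-1}$, we have $\mathcal L\le400\sqrt{KT}$.*

*(iii) Fix $K$ and an infinite sequence of block lengths, and let the number $k$ of blocks grow. Then $\mathcal L/T\to0$ if and only if the lengths are unbounded.*

**Proof:** The first two inequalities follow from Theorems 8 and 6. The third follows from $\sum_jL_j/(L_1+\dots+L_j)\le\sum_{t\le T}1/t$.

For (i) and (ii), use $L_j\rho_j\le\sqrt{KL_j}$. In general $\sum_j\sqrt{L_j}\le\sqrt{kT}$, and for doubling blocks $\sum_j\sqrt{L_j}\le\sqrt T/(\sqrt2-1)$. For equal blocks of length at least $K$, we have $\Lambda=\sqrt{kKT}$.

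For (iii), bounded lengths keep $\Lambda/T\ge\rho_k$ away from zero. Unbounded lengths give $\rho_j\to0$, and hence $\frac1T\sum_jL_j\rho_j\to0$. □

For $T\ge K$, even a planner who can dictate actions suffers a total loss of order $\sqrt{KT}$ under some prior (Auer, Cesa-Bianchi, Freund, and Schapire 2002). With one block, or with doubling blocks, incentives therefore cost only a constant factor in the worst case.

## 5 No Information about Location

In this section there is a single block, and we compare the best equilibrium with the first best under the *same* prior. We first record, by an elementary argument, how far the observation of KMP extends.

**Lemma 10** *Suppose that there is one block, and that either $K=2$ or the prior is independent. If the planner recommends the actions of a first-best algorithm, then obedience is an equilibrium.*

**Proof:** Let $N_a$ be the number of times that $a$ is recommended. We must show that $E[N_a(\theta_b-\theta_a)]\le0$ for all $b\neq a$. It suffices to exhibit an algorithm whose expected total reward is the first best plus $E[N_a(\theta_b-\theta_a)]$. If $K=2$, always taking $b$ is such an algorithm.

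If the prior is independent, draw a fictitious $D'_a$ from the prior of $D_a$ and run the first-best algorithm. Whenever it calls for $a$, take $b$, ignore the reward, and feed the algorithm a draw from $D'_a$. By independence, the simulated run and $(D_c)_{c\ne a}$ have the same joint distribution as the true run and $(D_c)_{c\ne a}$. So this algorithm has the required reward. □

Outside these two cases the first best can be far out of reach. Define the *shortfall* of a prior as the first best minus the supremum of the expected total reward over all policies and equilibria.

**Theorem 11** *Suppose that there is one block and that $T\ge K\ge3$.*

*(i) The shortfall of every prior is at most $160\sqrt{KT}$.*

*(ii) The shortfall of some prior is at least $\sqrt{KT}/50-1$.*

*(iii) For each $K$ there is a single prior whose shortfall is at least $c\sqrt{KT}/(\ln T)^2-1$ for all $T\ge K$, where $c>0$ is an absolute constant.*

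**Proof:** Part (i) follows from Theorem 6, since the first best is at most $T\,E[\theta^*]$.

Let $\pi^+(L)$ be the prior $\pi(K-2,L)$ with one more action. This action pays $a^*/(8K)$ with certainty, where $a^*$ is the lowest index of a best action among the others. One use of it reveals a best action, so the first best has total loss at most one. But it pays at most $1/8$, so an agent who took it with positive probability would gain by taking the safe action in its place. Hence it is almost surely unused in equilibrium, and play is an algorithm for $\pi(K-2,L)$.

If $T\le L$, Lemma 7 shows that such an algorithm earns at most $T/2$. By (4) and $K-2\ge K/3$, its total loss is at least

$$\frac T{50}\sqrt{K/L}.\tag{6}$$

Taking $L=T$ proves (ii).

For (iii), draw an integer $i\ge1$ with probability $1/(i(i+1))$, and then draw the state from $\pi^+(2^i)$. Again the first best loses at most one, and the extra action is unused in equilibrium. Conditional on $i=\lceil\log_2T\rceil$, the bound (6) applies with $L=2^i<2T$. Conditional on any other $i$ the loss is nonnegative. Weighting by the probability of $i=\lceil\log_2T\rceil$ gives the claim. □

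KMP show that with two independent deterministic actions, the shortfall stays bounded as $T$ grows, even when agents know their location. Part (iii) shows that with three correlated actions and random rewards it can grow almost like $\sqrt T$, even when they know nothing about it.

## 6 The Deterministic Case

KMP formulated the blocks model for deterministic rewards, where every $D_a$ is a point mass. In that case the ideas of Section 3.1 suffice, and the rate is squared.

**Theorem 12** *Suppose that rewards are deterministic. There is a policy that depends only on $K$ and the block lengths and has, for every prior, an equilibrium with $\ell_j\le\rho_j^2$ for all $j$. Conversely, for every $j$ there is an independent prior under which every equilibrium of every policy has $\ell_i\ge\rho_j^2/24$ for all $i\le j$.*

**Proof:** Run the policy of Section 3.1 afresh in each block whose length $L$ exceeds both $K$ and all earlier lengths. In the other blocks send the latest label $s^*$, if there is one, and let the agents best respond. By (1), a block of the first kind has loss at most $K/L$. Later agents can take $\sigma(s^*)$, and

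$$E[\theta_{\sigma(s^*)}]\ge W(\sigma)/L\ge E[\theta^*]-K/L .$$

If $\bar L_j\le K$ the claim is trivial.

For the converse, let $L=\bar L_j$ and $p=1/(3L)$. A safe action pays $1/2$. Each of the other $K-1$ actions independently pays $1$ with probability $p$ and $0$ otherwise. Consider a block $i\le j$ before which only the safe action has been taken. Whether a given risky action is tried at least once in this block is independent of its reward. If it is tried with probability $w$, its expected gain relative to the safe action is at most

$$w\Big(\frac{pL}2-\frac{1-p}2\Big)\le-\frac w6 .$$

In equilibrium the total gain of the block is nonnegative, so $w=0$ for every risky action. By induction only the safe action is taken in blocks $1,\dots,j$. The loss in each of them is

$$\frac12\big(1-(1-p)^{K-1}\big)\ \ge\ \frac14\min\{1,(K-1)p\}\ \ge\ \frac{\rho_j^2}{24}.\qquad\square$$

## 7 Concluding Remarks

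Theorem 6 provides one good equilibrium, which is also the standard that KMP apply. One cannot ask that all equilibria be good. If an action with a known reward is best a priori, then it is an equilibrium of every policy for everybody to take it. We make no claim that the maximizer of the potential can be computed efficiently.

Two questions remain open. First, our bounds match up to a constant for each block, and for the total loss under equal or doubling blocks. For the total loss under irregular blocks, Corollary 9 leaves a gap of order $\ln T$. Second, the potential relies on the planner knowing which agents share a belief about their location. If agents receive private noisy signals about their location, different types weigh the same positions differently, and we do not know whether a comparable bound holds for all priors.

## A Appendix

**Proof of Lemma 4:** Fix $\nu$. For a label $s$ and $1\le r\le H$, let

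$$\eta_{s,r}=\frac1r\sum_{i=1}^r(X_{s,i}-\nu_s),$$

so that $U_s(r)=\nu_s+\eta_{s,r}+\beta_r$.

*A maximal inequality.* The noise is symmetric, with $E[\xi^2]=2$ and $E[\xi^4]=24$. Each centered score therefore has variance at most $9/4$ and fourth moment at most $1+6\cdot\frac14\cdot2+24=28$. It follows that

$$E|\eta_{s,r}|\le\frac3{2\sqrt r},\qquad E[\eta_{s,r}^4]\le\frac{28r+3r(r-1)(9/4)^2}{r^4}\le\frac{28}{r^2}.$$

Averages of i.i.d. variables, read in order of decreasing $r$, form a martingale. By Doob's inequality, for real $0<u\le H$ and $y>0$,

$$\Pr\Big[\max_{u\le r\le H}|\eta_{s,r}|\ge y\Big]\le\frac{28}{u^2y^4}.$$

Integrating over $y\ge b>0$ gives

$$E\Big(\max_{u\le r\le H}|\eta_{s,r}|-b\Big)^+\le\frac{28}{3u^2b^3}.\tag{7}$$

Also, since $m^2\varepsilon^4=256$,

$$\frac{28}{3m^2\varepsilon^3}=\frac{7\varepsilon}{192}.\tag{8}$$

*The first inequality.* Let $s$ maximize $\nu_s$, and put $G=\max_{r\le H}(|\eta_{s,r}|-\beta_r)^+$. All $H$ indices of this label are at least $\nu_s-G$, so $\psi(\mathbf X)\ge H(\nu_s-G)$. It suffices to show that $E[G]\le2\varepsilon$.

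Every $r\le m$ lies in an interval $(m2^{-i-1},m2^{-i}]$ for some integer $i\ge0$, and there $\beta_r\ge\varepsilon2^{3i/4}$. Treating $r>m$ separately,

$$G\le\varepsilon+\Big(\max_{m\le r\le H}|\eta_{s,r}|-\varepsilon\Big)^++\sum_{i\ge0}\Big(\max_{m2^{-i-1}\le r\le H}|\eta_{s,r}|-\varepsilon2^{3i/4}\Big)^+ .$$

By (7) and (8), and because $\sum_{i\ge0}2^{-i/4}<6.5$,

$$E[G]\le\varepsilon+\frac{7\varepsilon}{192}\Big(1+4\sum_{i\ge0}2^{-i/4}\Big)\le\varepsilon+\frac{7\cdot27}{192}\,\varepsilon\le2\varepsilon .$$

*The second inequality.* For every label, $M_s(r)\le\nu_s+|\eta_{s,r}|+\beta_r$, and $\beta_r\le\varepsilon$ when $r>m$. Hence

$$\sum_{r=1}^{n_s}M_s(r)\le n_s(\nu_s+2\varepsilon)+Q_s,$$

where

$$Q_s=\sum_{r\le m}\big(|\eta_{s,r}|+\beta_r\big)+\sum_{m<r\le H}\big(|\eta_{s,r}|-\varepsilon\big)^+ .$$

We have $\sum_{r\le m}r^{-1/2}\le2\sqrt m$, $\sum_{r\le m}r^{-3/4}\le4m^{1/4}$, and $\sum_{r>m}r^{-2}\le1/m$. Together with (7) and (8), these give

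$$E[Q_s]\le3\sqrt m+4\varepsilon m+\frac{28}{3m\varepsilon^3}=\Big(\frac34+4+\frac7{192}\Big)\varepsilon m\le5\varepsilon m .$$

Summing over the labels and using (2), with $\sum_sn_s=H=Km$,

$$F(\nu)\le E_\nu\Big[\sum_sn_s\nu_s\Big]+7\varepsilon H=H\big(E_\nu[\nu_J]+7\varepsilon\big).\qquad\square$$
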